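# Piecewise constant controls in the streamline diffusion method: the sharp dependence of the state error on the flow direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the streamline diffusion method with linear states and piecewise constant controls for a planar linear-quadratic control problem with nonnegative controls. The known bound for the state that is uniform in the diffusion $\varepsilon$ is of first order. We determine how this error can depend on the flow direction. Let the state mesh be quasi-uniform of size $h\ge\varepsilon$, and let the control mesh have size $O(h)$. Under $H^2$ and Lipschitz regularity assumptions, the squared worst-case errors sum to $O(h^2)$ over any set of directions that are $\sqrt h$ apart. Conversely, on a square and for $\varepsilon\le h^2$, every function of the direction obeying this inequality is, up to a constant, a lower bound for the state error on some mesh. Hence, along any sequence of meshes with $h=2^{-n}$, the order is at least $5/4$ for almost every direction, and the directions of order at most $s\in[1,5/4]$ have Hausdorff dimension at most $4(s-1)$. Both statements are sharp.

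## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon, let $a,\alpha>0$, and let $b\in S^1$ be a unit vector. We consider the problem

$$\min_{u\ge0}\ \frac12\|y-y_0\|^2+\frac\alpha2\|u-u_0\|^2 \tag{1.1}$$

subject to

$$-\varepsilon\Delta y+b\cdot\nabla y+ay=f+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega. \tag{1.2}$$

The streamline diffusion method [2, 9] was analyzed for unconstrained control problems in [3, 6]. Yan and Zhou [16] treated the constrained problem, with piecewise constant controls on a separate mesh of size $h_U$. For $H^2$ solutions they bounded the errors in the state, the co-state and the control by $C(h_U+h^{3/2}+h\varepsilon^{1/2})$.

The term $h_U$ is unavoidable for the control, but it is not clear that the state must inherit it. When diffusion dominates it does not: Meyer and Rösch [11] proved second order for the state and a postprocessed control, under a condition on the active set. Their argument uses elliptic smoothing, which is lost as $\varepsilon\to0$. In the convection dominated case, order $3/2$ has been obtained by changing the control space [1] or by not discretizing it [7]. The recent papers [8, 18] also work with a system for the state and co-state alone. For piecewise constant controls we know of no bound for the state that is uniform in $\varepsilon$ and better than first order.

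The error of a piecewise constant control is a fine oscillation, and the state equation averages it along streamlines. We therefore ask: *for how many flow directions can one mesh prevent this averaging?*

Take $h_U\le Ch$ and $\varepsilon\le h$. Let $\mathcal E(b)$ be the worst error in the state, the co-state and the postprocessed control, over solutions for which $y$, $p$ and $z=u_0-p/\alpha$ are bounded in $H^2$ and $z$ is bounded in $W^{1,\infty}$. Here $p$ is the co-state. For every quasi-uniform state mesh and every control mesh we prove

$$\sum_i\mathcal E(b^i)^2\le Ch^2\qquad\text{whenever the directions } b^i \text{ are }\sqrt h\text{ apart}. \tag{1.3}$$

Thus the bound that [16] gives for one direction holds for about $h^{-1/2}$ directions together (Theorem 4.3). No condition on the active set is needed. The inequality extends to divergence-free Lipschitz fields (Theorem 4.4).

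On a square, (1.3) is the only restriction on how large the error can be. For $\varepsilon\le h^2$, any profile compatible with (1.3) is reached on some mesh, by one fixed problem with affine data (Theorem 5.2). The exponent $5/4$ and the dimension bound follow (Theorem 5.3). In contrast, uniformly refined control meshes give order $3/2$ for all but finitely many directions (Example 6.2).

Several ideas come from earlier work. The effect of flow-aligned meshes on a single transport equation was studied by Richter [14], Peterson [13] and G. Zhou [17]. Lemma 4.2 is a discrete form of the Fourier argument for velocity averaging [5], and the dimension bound is modelled on Kaufman's exceptional set estimate [10]. The extra half derivative of a positive part, used in Lemma 3.1, goes back to Savaré [15].

The paper is organized as follows. Section 2 describes the scheme, and Section 3 reduces its error to a quantity determined by the control mesh. Upper and lower bounds are proved in Sections 4 and 5. Section 6 treats two classes of meshes, and Section 7 discusses the scope of the results.

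## 2. The streamline diffusion finite element scheme

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, and $\|\cdot\|_2$, $\|\cdot\|_{1,\infty}$ for the norms of $H^2(\Omega)$ and $W^{1,\infty}(\Omega)$. Put $\partial_b=b\cdot\nabla$ and $t^\pm=\max(\pm t,0)$. The solution of (1.1)–(1.2) is characterized by (1.2) and

$$-\varepsilon\Delta p-\partial_bp+ap=y-y_0,\quad p|_{\partial\Omega}=0,\qquad u=z^+,\quad z=u_0-p/\alpha .$$

Fix $\kappa\ge1$. A *mesh pair of size $h$* consists of two conforming triangulations $T^h$ and $T^h_U$ of $\Omega$. All their elements have diameter at most $\kappa h$, and each element of $T^h$ contains a disc of diameter $h/\kappa$. The constants $c,C,h_0$ depend only on $\Omega,a,\alpha,\kappa$. Throughout, $0<\varepsilon\le h\le h_0$.

Let $Y^h\subset H_0^1(\Omega)$ be the linear finite element space on $T^h$. Let $Q$ be the $L^2$ projection onto piecewise constants on $T_U^h$. The Poincaré inequality for convex sets [12] gives

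$$\|v-Qv\|\le Ch\|\nabla v\|, \tag{2.1}$$

also when $\nabla$ is taken elementwise on $T_U^h$. As in [16], set $\delta|_\tau=\operatorname{diam}\tau$ for $\tau\in T^h$, and

$$\begin{aligned}
A^s(v,q)&=\varepsilon(\nabla v,\nabla q)+(\partial_bv+av,\ q+\delta\partial_bq),\\
A^a(q,v)&=\varepsilon(\nabla q,\nabla v)+(-\partial_bq+aq,\ v-\delta\partial_bv),\\
\|v\|_{SD}^2&=\varepsilon\|\nabla v\|^2+a\|v\|^2+\|\delta^{1/2}\partial_bv\|^2 .
\end{aligned}$$

For $F\in L^2(\Omega)$, define $S_hF,\ S_h^aF\in Y^h$ by

$$A^s(S_hF,v)=(F,v+\delta\partial_bv),\qquad A^a(S^a_hF,v)=(F,v-\delta\partial_bv)\qquad\forall v\in Y^h .$$

The scheme of [16] then reads

$$y_h=S_h(f+u_h),\qquad p_h=S_h^a(y_h-y_0),\qquad u_h=\big(Q(u_0-p_h/\alpha)\big)^+. \tag{2.2}$$

Following [11], we also use the postprocessed control $\tilde u_h=(u_0-p_h/\alpha)^+$. Put

$$\begin{aligned}
\mathrm{err}&=\|y-y_h\|_{SD}+\|p-p_h\|_{SD}+\|u-\tilde u_h\|,\\
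M&=\|y\|_2+\|p\|_2+\|z\|_2+\|z\|_{1,\infty}.
\end{aligned}$$

For a given mesh pair, $\mathcal E(b)$ is the supremum of $\mathrm{err}$ over all $\varepsilon\in(0,h]$ and all data with $M\le1$. By homogeneity, $\mathrm{err}\le M\mathcal E(b)$. We use the dual norm

$$\|F\|_*=\sup_{0\ne v\in Y^h}(F,v)/\|v\|_{SD}.$$

Unique solvability of (2.2) is the subject of [16, Theorem 3.1]. We include the form that we need.

**Lemma 2.1.** *The scheme (2.2) has a unique solution. For $F\in L^2(\Omega)$,*

$$\|S_hF\|_{SD}+\|S_h^aF\|_{SD}\le C\big(\|F\|_*+h^{1/2}\|F\|\big)\le C\|F\|, \tag{2.3}$$

$$\alpha\|F\|^2+(S_h^aS_hF,F)\ge\tfrac\alpha2\|F\|^2. \tag{2.4}$$

*Proof.* Both $A^s(v,v)$ and $A^a(v,v)$ differ from $\|v\|_{SD}^2$ by $\pm a(v,\delta\partial_bv)$, which is $O(h^{1/2})\|v\|_{SD}^2$. This gives coercivity and (2.3).

Let $Y=S_hF$ and $P=S_h^aY$. Integration by parts gives
$$A^s(Y,P)-A^a(P,Y)=a(Y,\delta\partial_bP)+a(P,\delta\partial_bY).$$
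Therefore
$$(F,P)=\|Y\|^2-(Y,\delta\partial_bY)-(F,\delta\partial_bP)+a(Y,\delta\partial_bP)+a(P,\delta\partial_bY)\ge-Ch^{1/2}\|F\|^2,$$
which proves (2.4) for small $h_0$.

Finally, (2.2) is a variational inequality on the nonnegative piecewise constants. Its operator is affine and, by (2.4), coercive. The Lions–Stampacchia theorem applies. $\square$

Let $\hat y_h=S_h(f+u)$ and $\hat p_h=S_h^a(y-y_0)$. The standard estimate for a single equation [9], used also in [16, (4.24), (4.27)], is

$$E_h:=\|y-\hat y_h\|_{SD}+\|p-\hat p_h\|_{SD}\le Ch^{3/2}(\|y\|_2+\|p\|_2). \tag{2.5}$$

## 3. Reduction to the geometry of the control mesh

Let $z\in H^2(\Omega)$. We put

$$w=\nabla z^+,\qquad \chi(x)=x-Qx .$$

Thus $\chi$ is the displacement from the centroid of the control element. It satisfies $Q\chi=0$ and $|\chi|\le\kappa h$.

**Lemma 3.1.** *For $0<\lambda\le1$ there is $w_\lambda\in C_c^\infty(\mathbb R^2)^2$ such that $\|w_\lambda\|\le C\|z\|_2$ and*

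$$\|w-w_\lambda\|+\lambda\|\nabla w_\lambda\|\le C\lambda^{1/2}\|z\|_2. \tag{3.1}$$

*If $z\in W^{1,\infty}(\Omega)$, then also*

$$\|w_\lambda\|_{L^\infty}+\lambda\|\nabla w_\lambda\|_{L^\infty}\le C\|z\|_{1,\infty}. \tag{3.2}$$

*Proof.* Extend $z$ to a compactly supported function on $\mathbb R^2$ by an operator bounded in both $H^2$ and $W^{1,\infty}$. We claim that

$$\|w(\cdot+\xi)-w\|^2\le C|\xi|\,\|z\|_2^2. \tag{3.3}$$

By density we may assume that $z$ is smooth. Put $G=|\nabla z|\nabla z$, so that $\|\nabla G\|_{L^1}\le C\|z\|_2^2$. Let $H_\gamma(t)=\min(1,t^+/\gamma)$. Since $H_\gamma'\ge0$,
$$\int|\nabla H_\gamma(z)|\,|G|=\int\nabla H_\gamma(z)\cdot G=-\int H_\gamma(z)\operatorname{div}G\le C\|z\|_2^2 .$$
Hence $\|\nabla(H_\gamma(z)G)\|_{L^1}\le C\|z\|_2^2$. As $\gamma\to0$, $H_\gamma(z)G$ tends to $|w|w$ in $L^1$. So $|w|w$ differs from its translate by $\xi$ by at most $C|\xi|\|z\|_2^2$ in $L^1$. The inequality
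$$|w-w'|^2\le2\big|\,|w|w-|w'|w'\big|,\qquad w,w'\in\mathbb R^2,$$
now gives (3.3).

Let $w_\lambda$ be the mollification of $w$ at scale $\lambda$. Then (3.1) follows from (3.3), and the other bounds follow from $|w|\le|\nabla z|$. $\square$

**Lemma 3.2.** *The function $r=z^+-(Qz)^+$ satisfies*

$$\|w-Qw\|\le Ch^{1/2}\|z\|_2,\qquad\|r-w\cdot\chi\|\le Ch^{3/2}\|z\|_2 .$$

*Proof.* The first bound follows from (2.1) and (3.1) with $\lambda=h$.

Let $l_+=Q(z^+)+(Qw)\cdot\chi$. On each control element, $z^+-l_+$ has mean zero and gradient $w-Qw$. Hence $\|z^+-l_+\|\le Ch^{3/2}\|z\|_2$. Define $l_-$ in the same way from $z^-$. The same bound holds for $z^--l_-$.

On $\tau\in T_U^h$ we have
$$Q(z^+)-(Qz)^+=\min\{Q(z^+),Q(z^-)\}.$$
One of $z^\pm$ vanishes on a set $D\subset\tau$ with $|D|\ge|\tau|/2$. For affine $l$ we have $\|l\|_{L^2(\tau)}\le C\|l\|_{L^2(D)}$. Indeed, this inequality is affinely invariant, and on the reference triangle the set where $|l|<\gamma\|l\|_{L^\infty}$ has area $O(\gamma)$. For that choice of sign,
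$$\|Q(z^\pm)\|_{L^2(\tau)}\le\|l_\pm\|_{L^2(\tau)}\le C\|z^\pm-l_\pm\|_{L^2(\tau)} .$$
Thus $\|Q(z^+)-(Qz)^+\|\le Ch^{3/2}\|z\|_2$. The lemma follows from
$$r-w\cdot\chi=(z^+-l_+)+(Qw-w)\cdot\chi+\big(Q(z^+)-(Qz)^+\big).\qquad\square$$

**Theorem 3.3.** *If $z\in H^2(\Omega)$, then*

$$\mathrm{err}\le C\big(E_h+h^{3/2}\|z\|_2+\|w\cdot\chi\|_*\big). \tag{3.4}$$

*Proof.* Put $\nu=u_h-(Qz)^+$, so that $u-u_h=r-\nu$. Then
$$y-y_h=(y-\hat y_h)+S_hr-S_h\nu,\qquad p-p_h=R-S_h^aS_h\nu,$$
where
$$R=p-\hat p_h+S_h^a(y-\hat y_h+S_hr).$$
Since $(s^+-t^+)^2\le(s-t)(s^+-t^+)$ and $Q\nu=\nu$, we have $\alpha\|\nu\|^2\le(p-p_h,\nu)$. By (2.4), $\|\nu\|\le2\alpha^{-1}\|R\|$.

Moreover $\|u-\tilde u_h\|\le\alpha^{-1}\|p-p_h\|$. Hence (2.3) gives
$$\mathrm{err}\le C(E_h+\|S_hr\|_{SD})\le C\big(E_h+\|r\|_*+h^{1/2}\|r\|\big).$$
Lemma 3.2 and $\|w\cdot\chi\|\le Ch\|z\|_2$ complete the proof. $\square$

## 4. A priori error estimates

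Call a subset of $S^1$ *separated* if its points have mutual arc distance at least $\sqrt h$. For $F\in L^2(\Omega)^2$, extended by zero, define

$$\rho(F,b)^2=\int_{\mathbb R^2}\frac{|\hat F(\xi)|^2}{1+h(b\cdot\xi)^2}\,d\xi,$$

where $\hat F$ is the unitary Fourier transform. By Plancherel's theorem,

$$|(F,V)|\le\rho(F,b)\big(\|V\|^2+h\|\partial_bV\|^2\big)^{1/2}\qquad\forall V\in H^1(\mathbb R^2)^2. \tag{4.1}$$

**Lemma 4.1.** *If $z\in H^2(\Omega)\cap W^{1,\infty}(\Omega)$, then*
$$\|w\cdot\chi\|_*\le C\big(h^{5/4}\|z\|_2+\rho(\chi,b)\|z\|_{1,\infty}\big).$$

*Proof.* Take $\lambda=\sqrt h$ and $v\in Y^h$. By (3.1),

$$|((w-w_\lambda)\cdot\chi,v)|\le Ch^{5/4}\|z\|_2\|v\|. \tag{4.2}$$

By (3.2) and $\delta\ge h/\kappa$, the function $V=w_\lambda v$ satisfies
$$\|V\|+\sqrt h\,\|\partial_bV\|\le C\|z\|_{1,\infty}\|v\|_{SD}.$$
Now apply (4.1) with $F=\chi$. $\square$

**Lemma 4.2.** *If $QF=0$ and $\{b^i\}$ is separated, then $\sum_i\rho(F,b^i)^2\le C\|F\|^2$.*

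*Proof.* Fix $\xi\ne0$ and an integer $k\ge0$. At most eight of the $b^i$ have arc distance in $[k\sqrt h,(k+1)\sqrt h)$ from the pair of unit vectors orthogonal to $\xi$. For these, $|b^i\cdot\xi|\ge\frac2\pi k\sqrt h\,|\xi|$. Hence

$$\sum_i\frac1{1+h(b^i\cdot\xi)^2}\le\sum_{k\ge0}\frac 8{1+ck^2h^2|\xi|^2}\le C\Big(1+\frac1{h^2|\xi|^2}\Big). \tag{4.3}$$

Since $QF=0$, (2.1) gives $|(F,V)|\le Ch\|F\|\|\nabla V\|$ for $V\in H^1(\mathbb R^2)^2$. Choose $\hat V=\hat F/(|\xi|^2+\gamma)$ and let $\gamma\to0$. This yields
$$\int|\xi|^{-2}|\hat F|^2\,d\xi\le Ch^2\|F\|^2.$$
Multiplying (4.3) by $|\hat F|^2$ and integrating proves the lemma. $\square$

**Theorem 4.3.** *For every mesh pair of size $h$ and $z\in H^2(\Omega)\cap W^{1,\infty}(\Omega)$,*

$$\mathrm{err}\le C\big(E_h+h^{5/4}\|z\|_2+\rho(\chi,b)\|z\|_{1,\infty}\big). \tag{4.4}$$

*For every separated set $\{b^1,\dots,b^N\}$,*

$$\sum_{i=1}^N\mathcal E(b^i)^2\le Ch^2. \tag{4.5}$$

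*Proof.* Theorem 3.3 and Lemma 4.1 give (4.4). With (2.5) we obtain $\mathcal E(b)\le C(h^{5/4}+\rho(\chi,b))$. Since $N\le2\pi h^{-1/2}$, Lemma 4.2 gives
$$\sum_i\mathcal E(b^i)^2\le C(Nh^{5/2}+\|\chi\|^2)\le Ch^2.\qquad\square$$

Only lengths of order $\sqrt h$ enter this argument, so it can be localized. For a variable field $b$, the scheme and $\mathcal E(b)$ are defined by the same formulas.

**Theorem 4.4.** *Let $b^1,\dots,b^N$ be divergence-free fields on $\bar\Omega$ with Lipschitz constants at most $\kappa$ and $\kappa^{-1}\le|b^i|\le\kappa$. If the vectors $b^i(x)/|b^i(x)|$ have mutual arc distance at least $\sqrt h$ at every $x\in\bar\Omega$, then (4.5) holds.*

*Proof.* Sections 2 and 3 and the bound (4.2) are unchanged, since $\partial_b$ is still skew-symmetric on $H_0^1(\Omega)$.

Take a smooth partition of unity $\{\psi_j\}$ on $\bar\Omega$, subordinate to a grid of squares of side comparable to $\sqrt h$, with $|\nabla\psi_j|\le Ch^{-1/2}$. Choose $x_j\in D_j:=\bar\Omega\cap\operatorname{supp}\psi_j$. Let $\chi_j$ equal $\chi$ on the control elements meeting $D_j$, and zero elsewhere. Then $Q\chi_j=0$ and $\sum_j\|\chi_j\|^2\le Ch^2$.

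Let $b$ be one of the fields and put $\beta_j=b(x_j)/|b(x_j)|$. On $D_j$ we have $|\partial_{\beta_j}v|\le C(|\partial_bv|+\sqrt h\,|\nabla v|)$. So $V_j=\psi_jw_\lambda v$, with $\lambda=\sqrt h$ and $v\in Y^h$, satisfies
$$\sum_j\big(\|V_j\|^2+h\|\partial_{\beta_j}V_j\|^2\big)\le C\|z\|_{1,\infty}^2\big(\|v\|_{SD}^2+h^2\|\nabla v\|^2\big)\le C\|z\|_{1,\infty}^2\|v\|_{SD}^2 .$$
The last step is the inverse inequality. Applying (4.1) to $(\chi,w_\lambda v)=\sum_j(\chi_j,V_j)$ gives
$$\mathcal E(b)^2\le Ch^{5/2}+C\sum_j\rho(\chi_j,\beta_j)^2 .$$
Sum over the fields and use Lemma 4.2 for each $j$. $\square$

## 5. Lower bounds and orders of convergence

In the following construction $\Omega=(0,2)^2$, and $1/h$ is an even integer. We use the data

$$u_0=x_1+x_2,\qquad f=-u_0,\qquad y_0=0. \tag{5.1}$$

For every $b$ and $\varepsilon$ the solution is $u=z=u_0$, $y=p=0$. In particular $M$ is an absolute constant.

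Call $e:S^1\to[0,\infty)$ *admissible* if $\sum_ie(b^i)^2\le h^2$ for every separated set. Given such a function, we build a mesh that contains one band for each direction. The rows of a band are nearly parallel to its direction and have alternating heights.

**The bands.** Divide $[-1,1]$ into $K=\lceil h^{-1/2}\rceil$ equal closed intervals $I_k$, with midpoints $t_1<\dots<t_K$. Put
$$e_k=\sup\{e(b):b_2/b_1\in I_k\},\qquad W_k=\frac1{16}\Big(\frac{e_k^2}{h^2}+\frac1K\Big).$$
Directions belonging to indices that differ by at least three are at least $2/K\ge\sqrt h$ apart. Hence $\sum e_k^2\le3h^2$, and so
$$\sum_kW_k\le\frac14,\qquad W_k\ge\frac{\sqrt h}{32}.$$

Place intervals $J_1,\dots,J_K$ of lengths $W_k$ in $[1/4,3/4]$, in this order, with gaps $1/(4K)$. Define two continuous functions on $[0,1]$, both vanishing at $0$ and $1$ and affine on each remaining interval:
$$m=t_k\ \text{ on }J_k,\qquad\omega(x)=x-\tfrac12\ \text{ on }[\tfrac7{16},\tfrac9{16}].$$
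Then $|m|\le1$, $|m'|\le8$, $|\omega|\le1/16$ and $|\omega'|\le1$. Thus $\sigma\mapsto\sigma+\omega(x)m(\sigma)$ has derivative in $[1/2,3/2]$.

**The mesh.** Start from the uniform grid of step $h$ on $\Omega$, with diagonals in the direction $(1,1)$. Put $\sigma_j=jh$ for even $j$ and $\sigma_j=(j-\frac12)h$ for odd $j$. Move each node $(ih,jh)$ in the open square $(0,1)^2$ to
$$P_{ij}=\big(ih,\ \sigma_j+\omega(ih)m(\sigma_j)\big).$$
The nodes in each column keep their order. Each triangle in this square has horizontal width $h$, a vertical edge of length between $h/4$ and $9h/4$, and diameter $O(h)$.

In $(1,2)^2$ make the same construction with the two coordinates interchanged. The result is a conforming mesh with an absolute constant $\kappa$. We use it for both $T^h$ and $T_U^h$.

**Lemma 5.1.** *Let $b_2/b_1\in I_k$, $W=W_k$ and $\varepsilon\le h^2$. There is $v\in Y^h$, supported in a set of area at most $W$, such that $|v|+h^{1/2}|\partial_bv|\le C$ and*

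$$|A^s(Y,v)|\le CW^{1/2}\|Y\|\qquad\forall Y\in Y^h, \tag{5.2}$$

$$(u_0-Qu_0,v)\ge chW. \tag{5.3}$$

*Proof.* Write $t=t_k$ and $d=(1,t)$. Then
$$\partial_b=b_1(\partial_d+\eta\partial_2),\qquad|\eta|\le\sqrt h\le32W .$$
Consider the band
$$\Pi=\big\{(x_1,\sigma+t(x_1-\tfrac12)):\ x_1\in[\tfrac7{16},\tfrac9{16}],\ \sigma\in J_k\big\}.$$
Inside $\Pi$, row $j$ of the mesh consists of congruent triangles between two lines parallel to $d$. Its vertical height is $H_j=h/2$ for even $j$ and $H_j=3h/2$ for odd $j$.

Let $\zeta=\zeta_1(x_1)\zeta_2(\sigma)$, where $\zeta_1,\zeta_2$ are hat functions of height one supported on the middle halves of the two intervals defining $\Pi$. Then
$$\int\zeta=W/128,\qquad|\partial_d\zeta|\le C,\qquad|\nabla\zeta|\le C/W .$$
Set $v(P_{ij})=(-1)^j\zeta(P_{ij})$, and $v=0$ at all other nodes. For small $h_0$, all triangles meeting $\operatorname{supp}\zeta$ lie in $\Pi$, together with their neighbours. Each of them has an edge parallel to $d$ and a vertical edge. Hence, on these triangles,

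$$|\partial_dv|\le C,\qquad\partial_2v=\frac{2(-1)^{j+1}}{H_j}\zeta+O(W^{-1})\quad\text{in row }j. \tag{5.4}$$

In particular $|\nabla v|\le C/h$ and $|\partial_bv|\le Ch^{-1/2}$.

To prove (5.2), write
$$A^s(Y,v)=\varepsilon(\nabla Y,\nabla v)+a(Y,v+\delta\partial_bv)-(Y,\partial_bv)+(\delta\partial_bY,\partial_bv).$$
We use $\|\nabla Y\|\le Ch^{-1}\|Y\|$, $\varepsilon\le h^2$, $\eta^2\le h$ and (5.4). These bound by $CW^{1/2}\|Y\|$ the first two terms, as well as
$$(Y,\partial_dv),\qquad(\delta\partial_bY,\partial_dv),\qquad\eta^2(\delta\partial_2Y,\partial_2v).$$
It remains to estimate $\eta(Y,\partial_2v)$ and $\eta(\partial_dY,\delta\partial_2v)$.

Let $\varphi_P$ be the nodal basis function at $P=P_{ij}$. Its support consists of three triangles in row $j$ and three in row $j-1$. A triangle in row $j$ has area $hH_j/2$. By (5.4) it contributes
$$\tfrac h3(-1)^{j+1}\zeta(P)+O(h^2/W)$$
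to $(\varphi_P,\partial_2v)$. The leading contributions of the two rows cancel, so $|(\varphi_P,\partial_2v)|\le Ch^2/W$. Only $O(W/h^2)$ nodes are involved, and $\sum_PY(P)^2\le Ch^{-2}\|Y\|^2$. Therefore
$$|\eta(Y,\partial_2v)|\le C|\eta|W^{-1/2}\|Y\|\le CW^{1/2}\|Y\| .$$

Next, $\delta$ is constant along each row in $\Pi$. So (5.4) gives $\delta\partial_2v=\gamma\zeta+O(h/W)$, where $\gamma$ is bounded and constant along each row. Integrating by parts along $d$,
$$|\eta(\partial_dY,\delta\partial_2v)|\le|\eta(Y,\gamma\partial_d\zeta)|+C|\eta|\frac hW W^{1/2}\|\nabla Y\|\le CW^{1/2}\|Y\| .$$
This proves (5.2).

For (5.3) we use the following identity for affine functions on a triangle $\tau$:
$$\int_\tau(u_0-Qu_0)v=\frac{|\tau|}{36}\sum_{l}\Delta_lu_0\,\Delta_lv .$$
Here $\Delta_l$ is the increment along the edge $l$ of $\tau$. In row $j$, the increments of $u_0$ along the upward vertical and diagonal edges are $H_j$ and $H_j+(1+t)h$. Along both edges the increment of $v$ is $2(-1)^{j+1}\zeta+O(h/W)$. Along the third edge both increments are $O(h)$. Thus
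$$\int_\tau(u_0-Qu_0)v=\frac{(-1)^{j+1}}{18}\big(2H_j+(1+t)h\big)\int_\tau\zeta+O\big(|\tau|h^2/W\big).$$
The odd rows carry $\frac34\int\zeta+O(h)$ of the integral of $\zeta$, and the even rows carry $\frac14\int\zeta+O(h)$. Summation gives
$$(u_0-Qu_0,v)=\frac{(5+t)h}{36}\int\zeta+O(h^2).$$
Since $|t|\le1$ and $W\ge\sqrt h/32$, (5.3) follows for small $h_0$. $\square$

**Theorem 5.2.** *Let $\Omega=(0,2)^2$, let $1/h$ be even, and let $e$ be admissible. On the mesh above, with the data (5.1),*

$$\|y-y_h\|\ge c\big(e(b)+h^{5/4}\big)\qquad\text{for all }b\in S^1,\ 0<\varepsilon\le h^2. \tag{5.5}$$

*The constants $c$ and $h_0$ depend only on $a$ and $\alpha$.*

*Proof.* By symmetry we may assume $|b_2|\le|b_1|$. Take $k$, $W$ and $v$ as in Lemma 5.1, and put $r=u_0-Qu_0$. Since $Qu_0\ge0$ and $p_h=S_h^ay_h$,
$$\|u_h-Qu_0\|\le\alpha^{-1}\|p_h\|\le C\|y_h\| .$$
The discrete state equation gives
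$$(r,v)=-A^s(y_h,v)+(u_h-Qu_0,\ v+\delta\partial_bv)-(r,\delta\partial_bv).$$
As $|r|\le Ch$, Lemma 5.1 yields
$$chW\le CW^{1/2}\|y_h\|+Ch^{3/2}W .$$
For small $h_0$ we conclude that $\|y_h\|\ge chW^{1/2}\ge c(e_k+h^{5/4})$. Since $y=0$, this is (5.5). $\square$

Now consider a sequence of mesh pairs of sizes $h_n=2^{-n}$, for large $n$, with a fixed $\kappa$. Let $\mathcal E_n$ be their worst-case errors, and define
$$\operatorname{ord}(b)=\liminf_{n\to\infty}\frac{\log\mathcal E_n(b)}{\log h_n}.$$
By (4.5), $\operatorname{ord}(b)\ge1$ for every $b$.

**Theorem 5.3.** *(i) For every $\Omega$ and every such sequence, $\mathcal E_n(b)\le C(b)\,n\,h_n^{5/4}$ for almost every $b$. Moreover,*

$$\dim_H\{b:\operatorname{ord}(b)\le s\}\le4(s-1),\qquad1\le s\le\tfrac54. \tag{5.6}$$

*(ii) On $(0,2)^2$ there is one sequence, with $T^h=T_U^h$, for which equality holds in (5.6) for all $s\in[1,5/4]$. For this sequence, $\operatorname{ord}(b)\le5/4$ for every $b$, and $\operatorname{ord}(b)=1$ on a dense set.*

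*Proof.* (i) By (4.5), a maximal separated subset of $\{\mathcal E_n>\gamma\}$ has at most $Ch_n^2/\gamma^2$ points. So this set is covered by that many arcs of length $2\sqrt{h_n}$. For $\gamma=nh_n^{5/4}$ their total length is at most $C/n^2$. The Borel–Cantelli lemma gives the first claim.

If $\operatorname{ord}(b)\le s<s'$, then $\mathcal E_n(b)>h_n^{s'}$ for infinitely many $n$. The $\beta$-th powers of the lengths of the covering arcs have sum at most
$$C\sum_nh_n^{2-2s'+\beta/2},$$
which converges for $\beta>4(s'-1)$. Letting $s'\downarrow s$ proves (5.6).

(ii) Write $b=(\cos2\pi\theta,\sin2\pi\theta)$. Let $q_n(b)$ be the least positive denominator of a fraction within $\sqrt{h_n}$ of $\theta$. Then $q_n\le2h_n^{-1/2}$. Each fraction modulo one serves at most $14$ points of a separated set, and at most $q$ such fractions have denominator $q$. Hence
$$\sum_iq_n(b^i)^{-2}\le14\sum_{q\le2h_n^{-1/2}}\frac1q\le Cn .$$
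So $e(b)=c\,n^{-1/2}h_n/q_n(b)$ is admissible. Theorem 5.2 provides meshes with
$$\mathcal E_n(b)\ge c\big(n^{-1/2}h_n/q_n(b)+h_n^{5/4}\big).$$
Thus $\operatorname{ord}\le5/4$ everywhere, and $\operatorname{ord}=1$ for rational $\theta$.

Let $1<s<5/4$ and $\mu=1/(2s-2)>2$. By Jarník's theorem [4, Theorem 10.3], the set of $\theta$ such that $|\theta-k/q|\le q^{-\mu}$ for infinitely many $q$ and suitable integers $k$ has Hausdorff dimension $2/\mu=4(s-1)$. For such $\theta$ and $q$, choose $n$ with $h_n/2<q^{-2\mu}\le h_n$. Then $q_n(b)\le q\le Ch_n^{1-s}$, so $\mathcal E_n(b)\ge cn^{-1/2}h_n^s$. Therefore $\operatorname{ord}(b)\le s$, and equality holds in (5.6). The endpoint cases follow from the preceding paragraph. $\square$

## 6. Examples

For particular meshes, Theorem 3.3 gives bounds for specified directions. Both examples need only $y,p,z\in H^2(\Omega)$. We put $M_2=\|y\|_2+\|p\|_2+\|z\|_2$.

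**Example 6.1 (transversal state meshes).** *Suppose that $|b\cdot n_l|\ge\eta>0$ for the unit normal $n_l$ of every interior edge $l$ of $T^h$. Then, for any control mesh,*
$$\mathrm{err}\le C\eta^{-1/2}h^{5/4}M_2 .$$

Indeed, for $v\in Y^h$ the jumps across $l$ satisfy $[\partial_bv]=(b\cdot n_l)[\partial_{n_l}v]$. Elementwise integration by parts and the inverse trace inequality give
$$\|\nabla v\|^2\le\sum_l\int_l\big|[\partial_{n_l}v]\big|\,|v|\le\frac C{\eta h}\|\partial_bv\|\|v\|\le\frac C{\eta h^{3/2}}\|v\|_{SD}^2 .$$
By Lemma 3.2 and (2.1),
$$|(w\cdot\chi,v)|\le|((w-Qw)\cdot\chi,v)|+|((Qw)\cdot\chi,v-Qv)|\le C\|z\|_2\big(h^{3/2}\|v\|+h^2\|\nabla v\|\big).$$
Now use (3.4) and (2.5).

If we use $\|\nabla v\|\le\varepsilon^{-1/2}\|v\|_{SD}$ instead, we obtain on every mesh pair and for every $b$
$$\mathrm{err}\le C\big(h^{3/2}+h^2\varepsilon^{-1/2}\big)M_2. \tag{6.1}$$

**Example 6.2 (uniformly refined control meshes).** *Let $T_U^h$ be obtained from a fixed triangulation $T^0$ by uniformly dividing each triangle into $N^2$ congruent ones. Suppose that $b$ is parallel to no edge of $T^0$. Then, for any state mesh as in Section 2,*
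$$\mathrm{err}\le C(b,T^0)\,h^{3/2}M_2 .$$

Consider a triangle of $T^0$ with vertices $V_k$, centroid $\bar V$ and barycentric coordinates $\lambda_k$. Let $\psi(t)=t-\lfloor t\rfloor-\frac12$. On this triangle,
$$\chi=\frac1N\sum_{k=1}^3(V_k-\bar V)\,\psi(N\lambda_k).$$
To see this, note that on each small triangle the right side equals $x$ plus a constant. It vanishes at the centroid of the small triangle, because the three values of $\psi$ agree there.

The function $\psi$ has a bounded primitive, $\partial_b\lambda_k\ne0$, and $1/N\le C(T^0)h$. With $\chi$ extended by zero, it follows that
$$X(x)=\int_{-\infty}^0\chi(x+tb)\,dt$$
satisfies $\partial_bX=\chi$ and $|X|\le C(b,T^0)h^2$. Lemma 3.1 with $\lambda=h$ then gives, for $v\in Y^h$,
$$|(w\cdot\chi,v)|\le|((w-w_\lambda)\cdot\chi,v)|+|(X,\partial_b(w_\lambda v))|\le C(b,T^0)h^{3/2}\|z\|_2\|v\|_{SD}.$$
The claim follows from (3.4) and (2.5).

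## 7. Discussions

The first-order term in the estimate of [16] cannot be removed for the state. On a given sequence of meshes, however, first order can occur only for a set of directions of Hausdorff dimension zero. The best order that holds for almost every direction on all mesh sequences is $5/4$. Since the scheme allows a separate control mesh, Example 6.2 gives a simple way to recover order $3/2$ with piecewise constant controls.

The results have three limitations.

1. As in [16], the bounds involve $H^2$ norms of the solution, which need not stay bounded as $\varepsilon\to0$ when layers are present.
2. The lower bounds use specially constructed meshes and require $\varepsilon\le h^2$. Estimate (6.1) shows that some restriction on $\varepsilon$ is necessary, but we have not determined the sharp profiles for $h^2\ll\varepsilon\ll h$.
3. The exponent $5/4$ is established only for this scheme. The zigzag function in Lemma 5.1 is not damped by streamline diffusion, and it remains open whether crosswind or edge stabilization raises the almost-everywhere order to $3/2$ on arbitrary meshes.

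## References

[1] R. Becker and B. Vexler, Optimal control of the convection-diffusion equation using stabilized finite element methods, Numer. Math. 106 (2007), 349–367.

[2] A. N. Brooks and T. J. R. Hughes, Streamline upwind/Petrov–Galerkin formulations for convection dominated flows with particular emphasis on the incompressible Navier–Stokes equations, Comput. Methods Appl. Mech. Engrg. 32 (1982), 199–259.

[3] S. S. Collis and M. Heinkenschloss, Analysis of the SUPG method for the solution of optimal control problems, Rice University report, 2002; arXiv:2411.09828.

[4] K. Falconer, Fractal Geometry: Mathematical Foundations and Applications, 2nd ed., Wiley, 2003.

[5] F. Golse, P.-L. Lions, B. Perthame and R. Sentis, Regularity of the moments of the solution of a transport equation, J. Funct. Anal. 76 (1988), 110–125.

[6] M. Heinkenschloss and D. Leykekhman, Local error estimates for SUPG solutions of advection-dominated elliptic linear-quadratic optimal control problems, SIAM J. Numer. Anal. 47 (2010), 4607–4638.

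[7] M. Hinze, N. Yan and Z. Zhou, Variational discretization for optimal control governed by convection dominated diffusion equations, J. Comput. Math. 27 (2009), 237–253.

[8] S. Jeong, S. Lee and S. Liu, A monotone finite element method for an elliptic distributed optimal control problem with a convection-dominated state equation, arXiv:2510.27167.

[9] C. Johnson, U. Nävert and J. Pitkäranta, Finite element methods for linear hyperbolic problems, Comput. Methods Appl. Mech. Engrg. 45 (1984), 285–312.

[10] R. Kaufman, On Hausdorff dimension of projections, Mathematika 15 (1968), 153–155.

[11] C. Meyer and A. Rösch, Superconvergence properties of optimal control problems, SIAM J. Control Optim. 43 (2004), 970–985.

[12] L. E. Payne and H. F. Weinberger, An optimal Poincaré inequality for convex domains, Arch. Rational Mech. Anal. 5 (1960), 286–292.

[13] T. E. Peterson, A note on the convergence of the discontinuous Galerkin method for a scalar hyperbolic equation, SIAM J. Numer. Anal. 28 (1991), 133–140.

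[14] G. R. Richter, An optimal-order error estimate for the discontinuous Galerkin method, Math. Comp. 50 (1988), 75–88.

[15] G. Savaré, On the regularity of the positive part of functions, Nonlinear Anal. 27 (1996), 1055–1074.

[16] N. Yan and Z. Zhou, A priori and a posteriori error estimates of streamline diffusion finite element method for optimal control problem governed by convection dominated diffusion equation, Numer. Math. Theor. Meth. Appl. 1 (2008), 297–320.

[17] G. Zhou, How accurate is the streamline diffusion finite element method?, Math. Comp. 66 (1997), 31–44.

[18] Dual-wind discontinuous Galerkin method for an elliptic optimal control problem with a convection-dominated state equation, preprint, arXiv:2612.27543 (2026).
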